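\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\triangle}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Convergence of Bregman ADMM without Lipschitz Gradients:\\
How Fast Must the Kernel Grow?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bregman alternating direction method with multipliers (BADMM) adds a
Bregman distance to each subproblem of ADMM. Its nonconvex theory assumes that
the loss has a globally Lipschitz gradient and that the penalty parameter
exceeds a multiple of the Lipschitz constant. We ask which Bregman kernels can
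replace both assumptions. The answer is that the kernel of the nonsmooth block
must dominate the \emph{square} of the curvature of the loss. With such a
kernel, BADMM converges from every starting point, under the usual rank,
coercivity and Kurdyka--{\L}ojasiewicz conditions. This holds for every fixed
penalty that makes the augmented Lagrangian strongly convex in the smooth
block, and for any order of the primal updates. If the kernel falls below a
constant multiple of the squared curvature, then BADMM fails from almost every
starting point on a problem with a strongly convex objective, and a kernel on
the smooth block does not prevent this. In particular, a weakly convex
polynomial loss of degree $d$ requires a kernel of degree $2d-2$, whereas degree
$d$ suffices for the Bregman proximal gradient method.
\end{abstract}

\section{Introduction}

Regularized models in signal processing and machine learning are often written
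as
\begin{align}\label{p1}
\min\ f(x)+g(y)\quad \mathrm{s.t.}\quad Ax=By,
\end{align}
where $A\in\R^{m\times n_1}$, $B\in\R^{m\times n_2}$, the loss
$f:\R^{n_1}\to\R$ is smooth, and the regularizer
$g:\R^{n_2}\to\R\cup\{+\infty\}$ may be nonsmooth and nonconvex. For a penalty
parameter $\alpha>0$, let
\[
L_\alpha(x,y,p):=f(x)+g(y)+\langle p,Ax-By\rangle+\frac\alpha2\|Ax-By\|^2 .
\]
Given convex kernels $\phi,\psi$ with Bregman distances $\D_\phi,\D_\psi$,
BADMM is the iteration
\begin{align}
y^{k+1}&\in\arg\min_y\ L_\alpha(\tilde x^k,y,p^k)+\D_\psi(y,y^k),\label{Ay}\\
x^{k+1}&\in\arg\min_x\ L_\alpha(x,\tilde y^k,p^k)+\D_\phi(x,x^k),\label{Ax}\\
p^{k+1}&=p^k+\alpha(Ax^{k+1}-By^{k+1}).\label{Ap}
\end{align}
The \emph{standard order} is $(\tilde x^k,\tilde y^k)=(x^k,y^{k+1})$. We also
allow the reversed order $(x^{k+1},y^k)$ and the parallel update $(x^k,y^k)$,
and the choice may vary with $k$.

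Wang, Xu and Xu \cite{wxx} studied the standard order for sub-analytic
objectives. They proved that bounded sequences converge if
$AA^\top\succeq\mu_0I$, either $L_\alpha$ or $\phi$ is $\mu_1$-strongly convex
in $x$, either $B$ is injective or $\psi$ is strongly convex, and
\begin{align}\label{old}
\alpha>\frac{4((\ell_f+\ell_\phi)^2+\ell_\phi^2)}{\mu_1\mu_0}.
\end{align}
Here $\ell_f,\ell_\phi$ are global Lipschitz constants of
$\nabla f,\nabla\phi$, and $\nabla\psi$ is also Lipschitz. A Lipschitz gradient
and a penalty that dominates it are likewise used in
\cite{lp,hlr,wcx,wyz,bn}. Themelis and Patrinos \cite{tp} showed that, without
Bregman terms, such a penalty is necessary. Two nonsmooth blocks have been
treated under restricted strong convexity \cite{bs}, and under an error bound
with Lipschitz data and a large penalty \cite{lycm}.

For gradient methods, on the other hand, Bregman distances are the usual way to
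dispense with Lipschitz gradients. It is enough that $f$ be \emph{smooth
relative to} the kernel, that is, that $\psi-f$ be convex after scaling $\psi$
\cite{bbt,lfn,bstv}. A polynomial of degree $d$ is smooth relative to
$\|y\|^2+\|y\|^d$ \cite{lztw}. Recently Li, Zhu and Li \cite{lzl} considered
BADMM under relative smoothness and proved that it almost surely avoids strict
saddle points. They do not prove convergence, for which they refer to
\cite{wxx,wcx}, where the gradients are Lipschitz.

The kernel $\psi$ does not appear in \eqref{old}. In this paper we ask whether
it can replace both the Lipschitz gradient and the large penalty, and how fast
it must then grow.

First, we show that it can (Theorem \ref{T1}). To describe the result, let
$A=B=I$, let $L_\alpha$ be strongly convex in $x$, and let $\ell(R)\ge\alpha$
be a Lipschitz constant of $\nabla f$ on the ball of radius $R$. A kernel $\psi$
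with curvature of order $\ell(CR)^2/\alpha$ at radius $R$ makes BADMM converge.
The kernel depends neither on $g$ nor on the starting point, the iterates are
not assumed bounded, and for convex $f$ every $\alpha>0$ is allowed. The order
of the updates is arbitrary. For these kernels, this also answers the question
on the reversed order raised in \cite{wxx}. Without Bregman terms, switching
the order can cause divergence \cite{wyz}.

Second, we show that the square is necessary (Theorem \ref{T2}). If $f$ has
curvature $l>2\alpha$ at some point and in some direction, then $\psi$ must
have curvature greater than $l^2/(4\alpha)$ there, however large $\phi$ is. For
a loss of degree $d$, the least admissible degree of the kernel is therefore
exactly $2d-2$ (Corollary \ref{C2}). In particular, relative smoothness does not
suffice for BADMM. The condition on $\alpha$ is also sharp
(Proposition \ref{P1}).

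Informally, the square arises as follows. Where the curvature is $l\gg\alpha$,
the variable $x$ follows $y$ with a delay of about $l/\alpha$ iterations. Hence
$\|x-y\|$ is about $l/\alpha$ times the step in $y$, and \eqref{Ap} raises
$L_\alpha$ by about $l^2/\alpha$ times the squared step. The difficulty in a
global proof is that this curvature is measured at $x$, while $\psi$ acts at
$y$, which may be far away. We deal with this by putting an infimal convolution
of two Bregman distances into the auxiliary function.

Section II collects the tools and assumptions. Section III proves the
convergence and nonconvergence results, and Section IV gives examples.

\section{Preliminaries}

Norms are Euclidean unless stated otherwise, and balls described only by their
radius are centered at the origin.

\subsection{Subdifferentials and the Kurdyka--{\L}ojasiewicz inequality}

We write $\partial$ for the limiting subdifferential. We use Fermat's rule, the
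sum rule with a $C^1$ term, and the closedness of $\partial$ along sequences
whose function values converge \cite{rw}. A point $(x^*,y^*,p^*)$ is a
\emph{stationary point} of $L_\alpha$ if
\[
-A^\top p^*=\nabla f(x^*),\qquad B^\top p^*\in\partial g(y^*),\qquad Ax^*=By^*.
\]

A proper lower semicontinuous function $\Phi$ is a \emph{K-L function} if every
$\bar y\in\mathrm{dom}\,\partial\Phi$ admits $\eta>0$ and a continuous concave
$\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$, $\varphi\in C^1(0,\eta)$
and $\varphi'>0$, such that
\begin{align}\label{KL}
\varphi'(\Phi(y)-\Phi(\bar y))\,\dist(0,\partial\Phi(y))\ge1
\end{align}
for all $y$ near $\bar y$ with $0<\Phi(y)-\Phi(\bar y)<\eta$. If $\Phi$ is
constant on a compact set $\Omega\subset\mathrm{dom}\,\partial\Phi$, then one
pair $(\eta,\varphi)$ serves on a neighborhood of $\Omega$
\cite[Lemma 6]{bst}. Semi-algebraic functions and strongly convex functions are
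K-L functions \cite{bst}, and so are continuous sub-analytic functions
\cite{bdl}.

\subsection{Bregman distance}

For a differentiable convex function $h$, let
$\D_h(u,v):=h(u)-h(v)-\langle\nabla h(v),u-v\rangle\ge0$. Expanding the
definition gives the three-point identity
\begin{align}\label{three}
\D_h(u,v')-\D_h(u,v)=-\D_h(v',v)+\langle\nabla h(v')-\nabla h(v),v'-u\rangle .
\end{align}
The next lemma supplies kernels of any prescribed growth.

\begin{lemma}\label{rad}
Let $\lambda:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and write
$R=\max(\|u\|,\|v\|)$.
\begin{itemize}
\item[(i)] If $h\in C^2$ and $\nabla^2h(w)\succeq32\lambda(2\|w\|)I$ for all
$w$, then $\D_h(u,v)\ge\lambda(R)\|u-v\|^2$.
\item[(ii)] There is such an $h$ that also satisfies
$\|\nabla h(u)-\nabla h(v)\|\le64\lambda(4R)\|u-v\|$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\D_h(u,v)=\int_0^1(1-t)\langle\nabla^2h(v+t(u-v))(u-v),u-v\rangle\,dt$.
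On the quarter of the segment next to an endpoint of norm $R$, every point has
norm at least $R/2$. The integral of $1-t$ over that quarter is at least $1/32$,
which proves (i).

For (ii), let $h(w)=\vartheta(\|w\|)$ with $\vartheta(0)=\vartheta'(0)=0$ and
$\vartheta''(t)=64\lambda(4t)$. At $\|w\|=t$, the eigenvalues of $\nabla^2h$ are
among $\vartheta''(t)$ and $\vartheta'(t)/t$. Both lie in
$[32\lambda(2t),64\lambda(4t)]$.
\end{proof}

\subsection{Basic assumptions}

We treat two choices of $\phi$ together. Fix $j\in\{0,1\}$ and set
\begin{align}\label{phi}
\phi(x)=\frac{j\alpha}{4}\|Ax\|^2,\qquad \sigma=\frac{(1+j)\alpha}{2}.
\end{align}

\begin{assumption}\label{j1}
The kernel $\phi$ is given by \eqref{phi}, and the following hold.
\begin{itemize}
\item[(a)] $AA^\top\succeq\mu_0I$ with $\mu_0>0$, and $\nabla f$ is locally
Lipschitz.
\item[(b)] $f(x)+\frac{\sigma-\delta}{2}\|Ax\|^2$ is convex for some
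$\delta\in(0,\sigma]$.
\item[(c)] $g$ is proper and lower semicontinuous, and
$\{(x,y):Ax=By,\ f(x)+g(y)\le c\}$ is bounded for every $c$.
\end{itemize}
\end{assumption}

If $f$ is convex, then (b) holds for every $\alpha>0$ with $\delta=\sigma$, and
one may take $\phi\equiv0$. If $L_\alpha$ is $\mu_1$-strongly convex in $x$,
then (b) holds with $j=1$ and $\delta=\min(\alpha,\mu_1/\|A\|^2)$. Nothing is
assumed about the rank of $B$. We put $\kappa:=\alpha/\delta\ge1$.

Following \cite{tp}, we eliminate $A$ through the image function of $f$. Let
\[
f_A(s):=\min\{f(x):Ax=s\},\qquad F(s):=f_A(s)+\frac\sigma2\|s\|^2,\qquad
\Phi(y):=f_A(By)+g(y).
\]
Let $X(s)$ be the set of minimizers in the definition of $f_A(s)$, and let
$\hat f(x):=f(x)+\frac\sigma2\|Ax\|^2$.

\begin{lemma}\label{img}
Under Assumption \ref{j1} the following hold.
\begin{itemize}
\item[(i)] The sets $X(s)$ are nonempty, and uniformly bounded for bounded $s$.
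\item[(ii)] $F$ is $\delta$-strongly convex and $C^1$, and
$\nabla f(x)=A^\top\nabla f_A(s)$ for $x\in X(s)$.
\item[(iii)] Let $\nabla\hat f$ be $L$-Lipschitz on a ball containing the unit
neighborhood of $X(s)$ for all $\|s\|\le R+1$. Then $\nabla F$ is
$L/\mu_0$-Lipschitz on the ball of radius $R$.
\item[(iv)] $\Phi$ is proper, lower semicontinuous and bounded below, with
bounded sublevel sets.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A^+=A^\top(AA^\top)^{-1}$, so that $\|A^+\|^2\le1/\mu_0$. Suppose that the
closed convex set $\{x:\|Ax\|\le R,\ \hat f(x)\le c\}$ is unbounded. It then
contains a ray, whose direction lies in $\ker A$. The convex function $\hat f$
is bounded above on this ray, so it is nonincreasing on every parallel ray.
Taking the ray from $A^+By$ with $g(y)<\infty$ contradicts (c). So the set is
compact, and the choice $c=\max_{\|s\|\le R}\hat f(A^+s)$ gives (i).

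By (b), $F-\frac\delta2\|\cdot\|^2$ is the image of a convex function, and hence
convex. Let $\|s\|\le R+1$, $x\in X(s)$ and $L'=L/\mu_0$. Then
$\nabla\hat f(x)=A^\top\zeta$ for some $\zeta$. The convexity of $\hat f$ and
the bound $F(s+w)\le\hat f(x+A^+w)$ give
\[
0\le F(s+w)-F(s)-\langle\zeta,w\rangle\le\frac{L'}2\|w\|^2
\qquad(\|w\|^2\le\mu_0).
\]
Thus $\nabla F(s)=\zeta$. A differentiable convex function is $C^1$, so (ii)
follows.

For sufficiently close $s,s'$ in the ball of radius $R$, take
$w=-(\nabla F(s)-\nabla F(s'))/L'$. Then
\begin{align*}
0\le\D_F(s+w,s')&=\D_F(s+w,s)+\D_F(s,s')+\langle\nabla F(s)-\nabla F(s'),w\rangle\\
&\le\frac{L'}2\|s-s'\|^2-\frac1{2L'}\|\nabla F(s)-\nabla F(s')\|^2 .
\end{align*}
Subdividing segments yields (iii). Finally, (iv) follows from (c) and the
continuity of $f_A$.
\end{proof}

Fix a continuous nondecreasing function $\ell:[0,\infty)\to[\alpha,\infty)$ such
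that $\nabla F$ is $\ell(R)$-Lipschitz on the ball of radius $R$. It does not
depend on $g$.

\begin{assumption}\label{j2}
The gradient $\nabla\psi$ is locally Lipschitz, and there is $\mu_2>0$ such that
for all $y,y'$, with $R=\max(\|By\|,\|By'\|)$,
\begin{align}\label{ker}
\D_\psi(y',y)\ge\frac{10^6\kappa^2}{\alpha}\,\ell(96\kappa R)^2\,\|B(y'-y)\|^2
+\mu_2\|y'-y\|^2 .
\end{align}
\end{assumption}

Such a kernel exists however fast $f$ grows: apply Lemma \ref{rad} with
$\lambda(t)=\mu_2+10^6\kappa^2\|B\|^2\ell(96\kappa\|B\|t)^2/\alpha$. The
numerical constants in \eqref{ker} have not been optimized.

\section{Convergence Analysis}

As in \cite{wxx}, we prove descent for an auxiliary function and then apply the
K-L method of \cite{abs,bst}. If $y$ is frozen, then \eqref{Ax}--\eqref{Ap} is a
method of multipliers \cite{roc}, and $\D_F(By,Ax)$ plays the role of its dual
gap. The idea of adding a dual gap to the potential appears in \cite{zl}. In our
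setting the gap itself is unsuitable, because its variation in $y$ involves the
curvature of $F$ at $Ax$, which $\psi$ does not control. Lemma \ref{W} provides
a substitute.

\subsection{The case that $\psi$ grows fast}

Assumptions \ref{j1} and \ref{j2} are in force throughout this subsection. Let
$\varepsilon=1/(8\kappa)$, and let $h:\R^m\to\R$ be given by Lemma \ref{rad} with
$\lambda(t)=\ell(3t/\varepsilon)/(2\varepsilon)$. Thus, for
$R=\max(\|u\|,\|v\|)$,
\begin{align}\label{h}
\D_h(u,v)\ge\frac{\ell(3R/\varepsilon)}{2\varepsilon}\|u-v\|^2,\qquad
\|\nabla h(u)-\nabla h(v)\|\le256\kappa\,\ell(96\kappa R)\|u-v\| .
\end{align}
Define
\begin{align}\label{Wdef}
W(s,v):=\min_{u\in\R^m}\ \{\D_F(u,s)+\D_h(u,v)\}.
\end{align}

\begin{lemma}\label{W}
The minimizer $u$ in \eqref{Wdef} satisfies $\|u-v\|\le\varepsilon\|s-v\|$.
Moreover, $W(s,v)\le\D_F(v,s)\le2W(s,v)$.
\end{lemma}

\begin{proof}
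The minimizer exists by strong convexity, and
$\nabla h(u)-\nabla h(v)=\nabla F(s)-\nabla F(u)$. Let $R=\max(\|u\|,\|v\|)$
and suppose that $\|u-v\|>\varepsilon\|s-v\|$. Then
$\|s\|\le R+2R/\varepsilon\le3R/\varepsilon$. By \eqref{h} and the monotonicity
of $\nabla F$,
\begin{align*}
\frac{\ell(3R/\varepsilon)}{\varepsilon}\|u-v\|^2
&\le\D_h(u,v)+\D_h(v,u)=\langle\nabla F(s)-\nabla F(u),u-v\rangle\\
&\le\langle\nabla F(s)-\nabla F(v),u-v\rangle
\le\ell(3R/\varepsilon)\|s-v\|\|u-v\|,
\end{align*}
which is a contradiction.

Testing \eqref{Wdef} at the point $v$ gives $W(s,v)\le\D_F(v,s)$. For the other
bound, note that
\begin{align*}
\D_F(v,s)+\D_F(2u-v,s)-2\D_F(u,s)&=\D_F(v,u)+\D_F(2u-v,u)\\
&\le\ell(3R)\|u-v\|^2\le\D_h(u,v),
\end{align*}
and use $\D_F(2u-v,s)\ge0$.
\end{proof}

Write
\[
s^k=Ax^k,\qquad v^k=By^k,\qquad e^k=s^k-v^k,\qquad b^k=v^k-v^{k-1},
\]
and for $k\ge1$ let
\[
\rho_k=(\|e^{k+1}\|^2+\|e^k\|^2+\|e^{k-1}\|^2)^{1/2},\qquad
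\beta_k=(\|b^{k+1}\|^2+\|b^k\|^2)^{1/2},\qquad
\bar e^k=\tfrac12(e^{k+1}+e^{k-j}).
\]
Note that $\|\bar e^k\|\le\rho_k$.

\begin{lemma}\label{rec}
Both subproblems always have solutions, and $x^k\in X(s^k)$ for $k\ge1$. For
every order of the updates and every $k\ge1$,
\begin{align}
&\nabla F(s^{k+1})-\nabla F(s^k)=\alpha(\omega^k-\bar e^k)
&&\text{with }\|\omega^k\|\le2\beta_k,\label{R1}\\
&\xi^k:=p^k+\alpha(A\tilde x^k-v^k)+\nabla F(s^k)-\sigma v^k
&&\text{satisfies }\|\xi^k\|\le2\alpha(\rho_k+\beta_k).\label{R2}
\end{align}
\end{lemma}

\begin{proof}
We have $g(y)\ge\inf\Phi-F(By)$. Since $\ell\ge\alpha$, \eqref{ker} gives
$\D_\psi(y,y^k)\ge\D_F(By,v^k)+\mu_2\|y-y^k\|^2$. So the objective in \eqref{Ay}
is at least an affine function plus $\mu_2\|y-y^k\|^2$, and it attains its
minimum.

Subproblem \eqref{Ax} amounts to a strongly convex problem in $s=Ax$, followed
by the choice of $x^{k+1}\in X(s^{k+1})$. Write
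$B\tilde y^k=v^{k+1}-\theta_kb^{k+1}$ with $\theta_k\in\{0,1\}$. The optimality
condition in $s$ is
\[
\nabla F(s^{k+1})-\sigma s^{k+1}+p^k+\alpha(s^{k+1}-B\tilde y^k)
+\frac{j\alpha}2(s^{k+1}-s^k)=0 .
\]
By \eqref{Ap}, this reads
\begin{align}\label{P}
p^{k+1}=-\nabla F(s^{k+1})+\frac\alpha2(s^{k+1}+js^k)-\alpha\theta_kb^{k+1}
\qquad(k\ge0).
\end{align}
Subtract two consecutive instances of \eqref{P}, and use
$p^{k+1}-p^k=\alpha e^{k+1}$ together with
\[
s^{k+1}-s^k+j(s^k-s^{k-1})=e^{k+1}-e^{k-j}+b^{k+1}+jb^k .
\]
This gives \eqref{R1} with
$\omega^k=(\frac12-\theta_k)b^{k+1}+(\frac j2+\theta_{k-1})b^k$. Also by
\eqref{P},
\[
\xi^k/\alpha=\tfrac12(e^k+je^{k-1})-(\tfrac j2+\theta_{k-1})b^k+(A\tilde x^k-v^k),
\]
where the last term equals $e^k$ or $e^{k+1}+b^{k+1}$. Both norm bounds follow
from the Cauchy--Schwarz inequality.
\end{proof}

We now define the auxiliary function. For $k\ge1$, let
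\begin{align*}
E_k&=\Phi(y^k)-\D_F(v^k,s^k),\\
Q_k&=\frac\alpha4(\|e^k\|^2+j\|e^{k-1}\|^2)+\frac\delta4\|je^k-e^{k-1}\|^2,\\
t_k&=\ell\big(96\kappa\max(\|v^k\|,\|v^{k-1}\|)\big)\,\|b^k\|,\\
\hat L_k&=E_k+48\kappa\big(W(s^k,v^k)+Q_k\big)+c_0t_k^2,
\qquad c_0=3\cdot10^5\kappa^2/\alpha .
\end{align*}

\begin{lemma}\label{desc}
For every $k\ge1$,
\begin{align}
\hat L_k-\hat L_{k+1}&\ge\alpha\rho_k^2+\mu_2\|y^{k+1}-y^k\|^2,\label{D1}\\
\hat L_k&\ge\Phi(y^k)+\alpha\|e^k\|^2.\label{D2}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{D2} follows from Lemma \ref{W} and
$Q_k\ge\frac\alpha4\|e^k\|^2$. To prove \eqref{D1}, write $\rho=\rho_k$,
$\beta=\beta_k$ and $\tau=(t_{k+1}^2+t_k^2)^{1/2}$. Since $\ell\ge\alpha$, we
have $\alpha\beta\le\tau$.

First we estimate $E_k$, which can be written as
\[
E_k=g(y^k)-\frac\sigma2\|v^k\|^2+F(s^k)+\langle\nabla F(s^k),v^k-s^k\rangle .
\]
Comparing $y^{k+1}$ with $y^k$ in \eqref{Ay} gives
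\[
g(y^{k+1})-g(y^k)\le\langle p^k+\alpha(A\tilde x^k-v^k),b^{k+1}\rangle
-\D_\psi(y^{k+1},y^k).
\]
Moreover $\|v^{k+1}\|^2-\|v^k\|^2\ge2\langle v^k,b^{k+1}\rangle$, and the change
in the last two terms of $E_k$ equals
\[
\langle\nabla F(s^k),b^{k+1}\rangle
+\langle\nabla F(s^{k+1})-\nabla F(s^k),b^{k+1}-e^k\rangle-\D_F(s^k,s^{k+1}).
\]
Hence, by Lemma \ref{rec},
\begin{align}
E_{k+1}-E_k+\D_\psi(y^{k+1},y^k)
&\le\langle\xi^k,b^{k+1}\rangle+\alpha\langle\omega^k-\bar e^k,b^{k+1}-e^k\rangle
\nonumber\\
&\le2\alpha(\rho+\beta)\beta+\alpha(\rho+2\beta)(\rho+\beta)\nonumber\\
&\le2\alpha\rho^2+11\tau^2/\alpha.\label{D3}
\end{align}

Next we estimate $W$. Let $u$ be the minimizer for $W(s^k,v^k)$, so that
$\|v^k-u\|\le\varepsilon\rho$. Using the same $u$ at step $k+1$ gives
\[
W(s^{k+1},v^{k+1})-W(s^k,v^k)\le
\underbrace{\D_F(u,s^{k+1})-\D_F(u,s^k)}_{I_1}
+\underbrace{\D_h(u,v^{k+1})-\D_h(u,v^k)}_{I_2}.
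\]
By \eqref{three} and \eqref{h},
\begin{align}\label{D4}
I_2\le256\kappa\,t_{k+1}(\beta+\varepsilon\rho)\le256\tau^2/\delta+32\rho\tau .
\end{align}
By \eqref{three}, \eqref{R1} and $s^{k+1}-u=e^{k+1}+b^{k+1}+(v^k-u)$,
\[
I_1\le-\D_F(s^{k+1},s^k)-\alpha\langle\bar e^k,e^{k+1}\rangle
+2\alpha\beta\rho+\alpha(\rho+2\beta)(\beta+\varepsilon\rho).
\]
Strong convexity gives
\[
\D_F(s^{k+1},s^k)\ge\frac\delta2\|e^{k+1}-e^k+b^{k+1}\|^2
\ge\frac\delta2\|e^{k+1}-e^k\|^2-2\alpha\rho\beta .
\]
Since $\alpha\varepsilon=\delta/8$, we obtain
\begin{align}\label{D5}
I_1\le-S+\frac\delta8\rho^2+6\rho\tau+\frac{2\tau^2}{\delta},\qquad
S:=\frac\delta2\|e^{k+1}-e^k\|^2+\alpha\langle\bar e^k,e^{k+1}\rangle .
\end{align}

We claim that
\begin{align}\label{D6}
S-(Q_{k+1}-Q_k)\ge\frac\delta4\rho^2 .
\end{align}
To see this, use $\alpha\ge\delta$ and
\[
4\langle\bar e^k,e^{k+1}\rangle=\|e^{k+1}+e^{k-j}\|^2+\|e^{k+1}\|^2-\|e^{k-j}\|^2 .
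\]
For $j=0$, the left side of \eqref{D6} is
\[
\frac\delta2\|e^{k+1}-e^k\|^2+\frac\alpha4\|e^{k+1}+e^k\|^2
-\frac\delta4\|e^k\|^2+\frac\delta4\|e^{k-1}\|^2,
\]
and the claim follows from the parallelogram law. For $j=1$, it is at least
\[
\frac\delta4\big(\|e^{k+1}+e^{k-1}\|^2+\|e^{k+1}-e^k\|^2+\|e^k-e^{k-1}\|^2\big)
=\frac\delta4\big(\rho^2+\|e^{k+1}-e^k+e^{k-1}\|^2\big).
\]

Combining \eqref{D4}--\eqref{D6} with
$38\rho\tau\le\frac\delta{16}\rho^2+5776\tau^2/\delta$, we get
\[
W(s^{k+1},v^{k+1})+Q_{k+1}-W(s^k,v^k)-Q_k
\le-\frac\delta8\rho^2+38\rho\tau+\frac{258}\delta\tau^2
\le-\frac\delta{16}\rho^2+\frac{6034}\delta\tau^2 .
\]
Finally, multiply this by $48\kappa$ and add \eqref{D3}. Since
$48\cdot6034+11<3\cdot10^5$,
\[
\hat L_{k+1}-\hat L_k\le-\D_\psi(y^{k+1},y^k)-\alpha\rho^2
+c_0\tau^2+c_0(t_{k+1}^2-t_k^2).
\]
The last two terms sum to $2c_0t_{k+1}^2$, so \eqref{ker} yields \eqref{D1}.
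\end{proof}

Let $\gamma_k:=\rho_k+\|y^{k+1}-y^k\|$. Below, $C$ denotes a positive constant
that is independent of $k$ and may change from line to line.

\begin{lemma}\label{bdd}
The sequence $(x^k,y^k,p^k)$ is bounded, $\hat L_k$ decreases to a finite limit
$L^*$, and $\sum_k\gamma_k^2<\infty$. For $k\ge3$,
\begin{align}\label{G1}
0\le\hat L_k-\Phi(y^k)\le C\gamma_{k-1}^2,\qquad
\dist(0,\partial\Phi(y^k))\le C(\gamma_{k-1}+\gamma_{k-2}).
\end{align}
Every cluster point $(x^*,y^*,p^*)$ is a stationary point of $L_\alpha$, with
$\Phi(y^*)=L^*$ and $0\in\partial\Phi(y^*)$.
\end{lemma}

\begin{proof}
By Lemma \ref{desc}, $\Phi(y^k)+\alpha\|e^k\|^2\le\hat L_k\le\hat L_1$. Lemma
\ref{img} then bounds $y^k$, $e^k$, $s^k$ and $x^k$ in turn, and \eqref{P} bounds
$p^k$. Since $\hat L_k\ge\inf\Phi$, summing \eqref{D1} gives
$\sum_k\gamma_k^2<\infty$.

The first estimate in \eqref{G1} follows from \eqref{D2} and
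$W(s^k,v^k)\le\D_F(v^k,s^k)\le C\|e^k\|^2$. Fermat's rule for \eqref{Ay} shows
that
\[
B^\top\big(\xi^k-(\alpha+\sigma)b^{k+1}+\nabla F(v^{k+1})-\nabla F(s^k)\big)
+\nabla\psi(y^k)-\nabla\psi(y^{k+1})\in\partial\Phi(y^{k+1}).
\]
The second estimate now follows from \eqref{R2}, because $\nabla F$ and
$\nabla\psi$ are Lipschitz on bounded sets.

Let $(x^{k_i+1},y^{k_i+1},p^{k_i+1})\to(x^*,y^*,p^*)$. Then also
$y^{k_i}\to y^*$, and comparing $y^{k_i+1}$ with $y^*$ in \eqref{Ay} gives
$\limsup_i g(y^{k_i+1})\le g(y^*)$. By lower semicontinuity,
$\Phi(y^{k_i+1})\to\Phi(y^*)$. Hence \eqref{G1} implies $\Phi(y^*)=L^*$ and
$0\in\partial\Phi(y^*)$. Since $e^k\to0$ and $b^k\to0$, we have $Ax^*=By^*$, and
\eqref{P} gives $p^*=-\nabla f_A(By^*)$. Thus $B^\top p^*\in\partial g(y^*)$.
Passing to the limit in Lemma \ref{img}(ii) gives $\nabla f(x^*)=-A^\top p^*$.
\end{proof}

\begin{theorem}\label{T1}
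Let Assumptions \ref{j1} and \ref{j2} hold. For every starting point and every
sequence of update orders, BADMM is well defined, its iterates are bounded, and
all their cluster points are stationary points of $L_\alpha$. If $\Phi$ is a K-L
function, then
\[
\sum_{k=0}^\infty\big(\|Ax^{k+1}-Ax^k\|+\|y^{k+1}-y^k\|+\|p^{k+1}-p^k\|\big)<\infty .
\]
If in addition $f(x)+\frac\sigma2\|Ax\|^2$ is strictly convex, then
$(x^k,y^k,p^k)$ converges to a stationary point.
\end{theorem}

\begin{proof}
The first assertion is contained in Lemmas \ref{rec} and \ref{bdd}. Since
$p^{k+1}-p^k=\alpha e^{k+1}$ and $s^{k+1}-s^k=e^{k+1}-e^k+b^{k+1}$, the second
follows once we show that $\sum_k\gamma_k<\infty$.

Let $D_k=\hat L_k-L^*$. If $D_{k_0}=0$ for some $k_0$, then $\gamma_k=0$ for all
$k\ge k_0$ by \eqref{D1}. So assume that $D_k>0$ for all $k$. Let $\Omega$ be the
set of cluster points of $(y^k)$. It is compact, $\dist(y^k,\Omega)\to0$, and
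$\Phi=L^*$ on $\Omega$. Take $\varphi$ such that \eqref{KL} holds near $\Omega$,
and put $\chi(t)=\varphi(t/2)+\sqrt t$. For large $k$ there are two cases.
\begin{itemize}
\item If $\Phi(y^k)-L^*\ge D_k/2$, then \eqref{KL} and the concavity of
$\varphi$ give $\varphi'(D_k/2)\,\dist(0,\partial\Phi(y^k))\ge1$.
\item Otherwise $D_k\le2(\hat L_k-\Phi(y^k))\le C\gamma_{k-1}^2$.
\end{itemize}
By \eqref{G1}, in both cases
$C\chi'(D_k)(\gamma_{k-1}+\gamma_{k-2})\ge1$. As $\chi$ is concave, \eqref{D1}
gives
\[
\gamma_k^2\le C(D_k-D_{k+1})
\le C(\gamma_{k-1}+\gamma_{k-2})\big(\chi(D_k)-\chi(D_{k+1})\big).
\]
Consequently
\[
\gamma_k\le\frac14(\gamma_{k-1}+\gamma_{k-2})+C\big(\chi(D_k)-\chi(D_{k+1})\big),
\]
and summation yields $\sum_k\gamma_k<\infty$. Finally, every cluster point of
$(x^k)$ lies in $X(\lim s^k)$, which is a single point under strict convexity.
\end{proof}

\begin{remark}
The K-L hypothesis concerns the objective alone, and not the kernels or the
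auxiliary function. It holds when $f$ and $g$ are semi-algebraic. It also holds
when they are continuous and sub-analytic, since by Lemma \ref{img}(i) the
minimum defining $f_A$ is locally taken over a compact set.
\end{remark}

\begin{corollary}\label{C1}
Let Assumption \ref{j1} hold, and let $\nabla f$ be $L(1+R)^{d-2}$-Lipschitz on
the ball of radius $R$ for every $R$, where $d\ge2$. Suppose that $A$ is
invertible, or that $f(x)\ge c\|x\|^d-c'$ with $c>0$. If $r\ge2d-2$, then
Theorem \ref{T1} applies to
\begin{align}\label{pow}
\psi(y)=\nu(\|y\|^2+\|y\|^r)
\end{align}
for all $\nu\ge\nu_0$, where $\nu_0$ is independent of $g$ and of the starting
point.
\end{corollary}

\begin{proof}
For $x\in X(s)$ we have $f(x)\le f(A^+s)\le C(1+\|s\|)^d$. Thus
$\|x\|\le C(1+\|s\|)$ under either hypothesis. By Lemma \ref{img}(iii) we may
take $\ell(R)=C(1+R)^{d-2}$. Since
$\nabla^2\psi(y)\succeq\nu(2+r\|y\|^{r-2})I$ and $r-2\ge2(d-2)$, Lemma
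\ref{rad}(i) gives \eqref{ker} for large $\nu$.
\end{proof}

\subsection{The case that $\psi$ grows slowly}

In the rest of this section $A=B=I$, the order is the standard one, and $\phi$
need not have the form \eqref{phi}.

\begin{assumption}\label{j3}
The functions $f,\phi,\psi$ are $C^2$ on $\R^n$, $f+\frac\alpha2\|\cdot\|^2$ is
strongly convex, and $\nabla^2\psi\succ0$ everywhere. Moreover, either
$\nabla^2\phi\succ0$ everywhere, or $\phi\equiv0$ and $\nabla^2f\succ0$
everywhere.
\end{assumption}

We use a form of the stable manifold argument that is applied to saddle points
in \cite{lsjr,lzl}. Here it is applied to a global minimizer. Because \eqref{Ay}
may have several solutions, we state it for the backward map.

\begin{lemma}\label{null}
Let $U\subset\R^N$ be open and let $T:U\to\R^N$ be $C^1$, with $T(z^*)=z^*$.
Suppose that $T'(z^*)$ has an eigenvalue of modulus less than $1$. Then the
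initial points of the sequences satisfying $z^k=T(z^{k+1})$ and $z^k\to z^*$
form a set of measure zero.
\end{lemma}

\begin{proof}
Let $J=T'(z^*)$. Split $\R^N=V_1\oplus V_2$ into invariant subspaces, where
$V_1\neq\{0\}$ corresponds to the eigenvalues of modulus less than $1$. Choose
norms on them and numbers $0<a<b<1$ such that $\|J\xi\|\le a\|\xi\|$ on $V_1$ and
$\|J\xi\|\ge b\|\xi\|$ on $V_2$. On $\R^N$ use the maximum of the two norms.
Choose a ball around $z^*$ on which $T-J$ is $\eta$-Lipschitz, where
$a+\eta<b-\eta$. Let $Z$ be the set of initial points of the sequences with
$z^k=T(z^{k+1})$ that stay in this ball.

Let $\xi^k=\xi_1^k+\xi_2^k$ be the difference of two such sequences, and suppose
that $\|\xi_2^0\|\le\|\xi_1^0\|$. If $\|\xi_2^{k+1}\|>\|\xi_1^{k+1}\|$, then
\[
\|\xi_2^k\|\ge(b-\eta)\|\xi^{k+1}\|>(a+\eta)\|\xi^{k+1}\|\ge\|\xi_1^k\| .
\]
By induction, $\|\xi_2^k\|\le\|\xi_1^k\|$ for all $k$. Hence
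$\|\xi^k\|\le(a+\eta)\|\xi^{k+1}\|$, and boundedness forces $\xi^0=0$. Thus $Z$ is
a Lipschitz graph over a subset of $V_2$, and has measure zero. The set in the
statement is contained in $\bigcup_{i\ge0}T^i(Z)$, and $C^1$ maps preserve null
sets.
\end{proof}

\begin{theorem}\label{T2}
Let Assumption \ref{j3} hold. Suppose that for some $\bar y\in\R^n$ and some unit
vector $w$,
\begin{align}\label{slow}
l:=\langle\nabla^2f(\bar y)w,w\rangle>2\alpha,\qquad
\langle\nabla^2\psi(\bar y)w,w\rangle\le\frac{l^2}{4\alpha}.
\end{align}
Then there is a coercive polynomial $g$ of degree four with the following
properties. The function $f+g$ is strongly convex, all subproblems have
solutions, and for almost every $(x^0,y^0,p^0)$ no sequence $(x^k)$ generated by
BADMM converges.
\end{theorem}

\begin{proof}
First we construct $g$. Let $H,M,N$ be the Hessians of $f,\phi,\psi$ at $\bar y$,
and let $\tau=2\alpha/l\in(0,1)$. Since $H\succ-\alpha I$, the matrix
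$\alpha I+\tau H+\tau^2M$ is positive definite. Put
\[
\hat x=\alpha(\alpha I+\tau H+\tau^2M)^{-1}w,\qquad
q=Hw-\tau Nw-\frac\alpha\tau w+\alpha\Big(\frac1\tau-\tau\Big)\hat x .
\]
Then $\langle\hat x,w\rangle>0$, and \eqref{slow} gives
$\langle q,w\rangle>l-\frac l2-\frac l2=0$. Hence
\[
P:=\frac{qq^\top}{\langle q,w\rangle}+I-ww^\top
\]
is positive definite and satisfies $Pw=q$. With $G=P-H$ and $K>0$, define
\[
g(y)=-\langle\nabla f(\bar y),y-\bar y\rangle
+\frac12\langle G(y-\bar y),y-\bar y\rangle+K\|y-\bar y\|^4 .
\]
We have
$\nabla^2(f+g)(y)\succeq P+(\nabla^2f(y)-H)+4K\|y-\bar y\|^2I$. The middle term is
at least $-P/2$ near $\bar y$, and is bounded below everywhere. So $f+g$ is
strongly convex for large $K$, and the only stationary point is
$z^*=(\bar y,\bar y,-\nabla f(\bar y))$. Both subproblems are coercive.

Next we describe the backward map. Every sequence $z^k=(x^k,y^k,p^k)$ generated
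by BADMM satisfies
\begin{align}
\nabla\phi(x^k)&=\nabla\phi(x^{k+1})+\nabla f(x^{k+1})+p^{k+1},\label{B1}\\
p^k&=p^{k+1}-\alpha(x^{k+1}-y^{k+1}),\label{B2}\\
\nabla\psi(y^k)&=\nabla\psi(y^{k+1})+\nabla g(y^{k+1})-p^{k+1}
+\alpha(x^{k+1}-x^k).\label{B3}
\end{align}
If $x^k$ converges, then so do $p^k$ and $y^k$ by \eqref{B1} and \eqref{B2}, and
the limit must be $z^*$.

Suppose that $\nabla^2\phi\succ0$. Then $\nabla\phi$ and $\nabla\psi$ are $C^1$
diffeomorphisms onto open sets. So \eqref{B1}--\eqref{B3} can be written as
$z^k=T(z^{k+1})$, where $T$ is $C^1$ on an open set and $T(z^*)=z^*$. Let
$\hat p=\alpha(\hat x-w)/\tau$. The definitions of $\hat x$, $\hat p$ and $G$ give
\[
(H+\tau M)\hat x+\hat p=0,\qquad \tau\hat p=\alpha(\hat x-w),\qquad
(G+\tau N)w-\hat p+\alpha\tau\hat x=0 .
\]
These are the linearizations of \eqref{B1}--\eqref{B3} at $z^*$, with increment
$(\hat x,w,\hat p)$ at step $k+1$ and $(1-\tau)(\hat x,w,\hat p)$ at step $k$. Thus
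$1-\tau\in(0,1)$ is an eigenvalue of $T'(z^*)$, and Lemma \ref{null} applies.

Finally, suppose that $\phi\equiv0$ and $\nabla^2f\succ0$. Then
$p^k=-\nabla f(x^k)$ for $k\ge1$. For such $k$, \eqref{B2} and \eqref{B3} define a
$C^1$ map $(x^{k+1},y^{k+1})\mapsto(x^k,y^k)$. Its derivative at $(\bar y,\bar y)$
has the eigenvector $(\hat x,w)$ with eigenvalue $1-\tau$. So convergence forces
$(x^1,y^1)$ to lie in a null set $Z\subset\R^{2n}$. By \eqref{B1}--\eqref{B3} with
$k=0$, the point $(x^0,y^0,p^0)$ is a $C^1$ function of $(x^0,x^1,y^1)$. The image
of $\R^n\times Z$ under this function is null, which completes the proof.
\end{proof}

\begin{remark}
For convex $f$ we can take $\kappa\le2$ in \eqref{ker}. Theorems \ref{T1} and
\ref{T2} then show that both the square and the factor $1/\alpha$ are exact, up
to constant factors and a dilation of the radius. This is also informative when
$\nabla f$ is globally Lipschitz, with best constant $\ell_f>2\alpha$. In that
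case, the weight of a Euclidean kernel $\psi$ needed for convergence for all $g$
is of exact order $\ell_f^2/\alpha$.
\end{remark}

\begin{corollary}\label{C2}
Let $f$ be a polynomial of degree $d>2$ such that $f+\frac\alpha2\|\cdot\|^2$ is
strongly convex, and let $\psi$ be given by \eqref{pow} with $r\ge2$.
\begin{itemize}
\item[(i)] Let $r\ge2d-2$ and $\phi=\frac\alpha4\|\cdot\|^2$, and let $\nu$ be
sufficiently large. Then BADMM converges from every starting point, for every
$g$ such that $f+g$ is a K-L function with bounded sublevel sets.
\item[(ii)] Let $r<2d-2$. Then for every $\nu>0$ and every $\phi$ allowed by
Assumption \ref{j3}, there is such a $g$ for which BADMM fails to converge from
almost every starting point.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Corollary \ref{C1}. For (ii), $\nabla^2f$ has degree $d-2$
and is bounded below. Hence its largest eigenvalue grows like $\|y\|^{d-2}$ along
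some ray. On the other hand,
$\|\nabla^2\psi(y)\|=O(\|y\|^{r-2})=o(\|y\|^{2d-4})$. So \eqref{slow} holds far
out on that ray.
\end{proof}

\subsection{The case that $L_\alpha$ is not convex in $x$}

For $j=1$, Assumption \ref{j1}(b) allows the curvature of $f$ to come
arbitrarily close to $-\alpha$. Larger kernels do not extend this range.

\begin{proposition}\label{P1}
Let $f,\phi\in C^2$, with $\phi\equiv0$ or $\nabla^2\phi\succ0$ everywhere, and let
$\psi$ be any kernel. Suppose that $\nabla^2f(\bar y)\prec-\alpha I$, and let $g$
be the indicator function of $\{\bar y\}$. Then for almost every starting point,
BADMM generates no convergent sequence.
\end{proposition}

\begin{proof}
Let $H,M$ be the Hessians of $f,\phi$ at $\bar y$. We have $y^k=\bar y$ for
$k\ge1$, so a convergent sequence satisfies
$(x^k,p^k)\to(\bar y,-\nabla f(\bar y))$. If one exists, the second-order
optimality condition for \eqref{Ax} gives $M+H+\alpha I\succeq0$ in the limit. In
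particular $\phi\not\equiv0$. Then \eqref{B1} and \eqref{B2} define a $C^1$ map
$(x^{k+1},p^{k+1})\mapsto(x^k,p^k)$. At the limit point its Jacobian determinant
is
\[
\det\begin{pmatrix}I+M^{-1}H&M^{-1}\\-\alpha I&I\end{pmatrix}
=\frac{\det(M+H+\alpha I)}{\det M}\in[0,1).
\]
So some eigenvalue has modulus less than $1$, and Lemma \ref{null} applies.
\end{proof}

\section{Demonstration examples}

\subsection{A quartic problem that needs a sextic kernel}

In Theorem \ref{T2} the function $g$ depends on the parameters. We now give a
single problem for which no tuning of $\alpha$ and $\nu\ge1$ makes up for a
degree that is too low. Identify $\R^2$ with $\mathbb C$ and consider
\begin{align}\label{ex}
\min\ \tfrac14|x|^4-\tfrac18|y|^4\quad\mathrm{s.t.}\quad x=y .
\end{align}
The objective $\Phi(y)=\frac18|y|^4$ is convex and coercive. Take $\phi\equiv0$
and $\psi$ as in \eqref{pow}. For $r=6$, every $\alpha>0$ and large $\nu$,
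Corollary \ref{C1} gives convergence from every starting point.

For $4\le r<6$ and $\nu\ge1$, we have $2+rt^{r-2}\ge3t^2$ for all $t\ge0$. Hence
$\psi\pm f$ and $\psi\pm g$ are convex. Thus $f$ and $g$ are both smooth relative
to $\psi$, and both subproblems are strongly convex.

\begin{proposition}
Let $4\le r<6$, $\nu\ge1$ and $\alpha>0$. Then BADMM in the standard order, applied
to \eqref{ex}, has an orbit $(x^k,y^k,p^k)=\zeta^k(x,y,p)$ with $|\zeta|=1$,
$\zeta\ne1$ and $x\ne y$. This orbit is bounded and has no stationary cluster
point.
\end{proposition}

\begin{proof}
Write $\nabla\psi(y)=N(|y|)y$, where $N(t)=\nu(2+rt^{r-2})$. For $a\ge1$, let
\[
q=q(a)=\frac{1+\sqrt{1+2a(a-1)}}{a},\qquad\text{so that}\quad
\frac{aq^2}2=a+q-1\quad\text{and}\quad 1<q\le2 .
\]
Consider the equation
\begin{align}\label{ivt}
q\,N(\sqrt{\alpha aq})=\alpha(a^2-1).
\end{align}
The left side is the larger one at $a=1$. It is $o(a^2)$ as $a\to\infty$, because
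$r<6$. So \eqref{ivt} has a solution $a>1$.

Let $t=(q-1)/(a+a^2)\in(0,1)$. Choose $\zeta$ on the unit circle such that
$\tau:=1-\zeta^{-1}$ satisfies $|\tau|^2=t$. Then $\tau+\bar\tau=t$, and therefore
$\tau^2=t\tau-t$ and $|1+a\tau|^2=1+at+a^2t=q$. Put
\[
x=\sqrt{\alpha a},\qquad y=(1+a\tau)x,\qquad p=-\alpha ax .
\]
The sequence $\zeta^k(x,y,p)$ satisfies \eqref{B1} and \eqref{B2}. With
$N=N(|y|)$ and $c=|y|^2/2=\alpha aq/2$, equation \eqref{B3} becomes
$(N\tau-c)(1+a\tau)+\alpha(a+\tau)=0$, that is,
\[
(\alpha a-Nat-c)+\tau\big(N(1+at)-ca+\alpha\big)=0 .
\]
By \eqref{ivt}, $Nat=\alpha(a-1)(q-1)/q$. Hence
$\alpha a-Nat=\alpha(a+q-1)/q=c$, and the first bracket vanishes. Substituting
this value of $c$ turns the second bracket into $Nq-\alpha(a^2-1)$, which is
zero. Since the subproblems are strongly convex, \eqref{B1}--\eqref{B3}
characterize the iterates.
\end{proof}

\subsection{Two sparse recovery models}

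Let $g(y)=\lambda\|y\|_{1/2}^{1/2}$ with $\lambda>0$, and let $B=I$.

In sparse phase retrieval, $A=I$ and
$f(x)=\frac14\sum_i(\langle a_i,x\rangle^2-b_i)^2$. Here
$\nabla^2f\succeq-\sum_ib_ia_ia_i^\top$, but $\nabla f$ is not globally Lipschitz.
Let $\alpha>\|\sum_ib_ia_ia_i^\top\|$ and $\phi=\frac\alpha4\|\cdot\|^2$. By
Corollary \ref{C1}, BADMM with $\psi=\nu(\|y\|^2+\|y\|^6)$ and large $\nu$
converges to a stationary point from every starting point.

In the total variation model of \cite{wxx}, $f(x)=\|Dx-b\|^2$ and $A$ is the
$(n-1)\times n$ difference matrix, for which $\mu_0=4\sin^2(\pi/(2n))$. Since $A$
is not injective, $\mu_1\le\max(\ell_f,\ell_\phi)$. Thus \eqref{old} forces
$\alpha>4\ell_f/\mu_0$, which is of order $n^2\ell_f$. Suppose that $D$ does not
annihilate the constant vectors. Then Assumption \ref{j1} holds with
$\phi\equiv0$ for every $\alpha>0$, and $\ell$ can be taken constant. Theorem
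\ref{T1} therefore gives convergence for any penalty, provided that the Euclidean
kernel $\psi$ has a sufficiently large weight. The $y$-update remains a half
thresholding step.

\section{Conclusion}

The Bregman distance on the nonsmooth block can replace both the global
Lipschitz gradient and the large penalty in nonconvex BADMM. To do so for all
regularizers, its curvature must be of the order of the squared curvature of the
loss divided by the penalty. For a polynomial loss of degree $d$, the critical
degree of the kernel is $2d-2$.

These results determine the order of growth, but not the best constant. The
constants in \eqref{ker} are far from the value $1/4$ in \eqref{slow}, and they
lead to short steps in $y$. Closing this gap remains open, as does the case of
losses and kernels that are defined only on a proper open subset.

\begin{thebibliography}{99}

\bibitem{wxx} F. Wang, Z. Xu and H.-K. Xu, ``Convergence of Bregman alternating
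direction method with multipliers for nonconvex composite problems,''
arXiv:1410.8625, 2014.

\bibitem{lp} G. Li and T. K. Pong, ``Global convergence of splitting methods for
nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.

\bibitem{hlr} M. Hong, Z.-Q. Luo and M. Razaviyayn, ``Convergence analysis of
alternating direction method of multipliers for a family of nonconvex
problems,'' \emph{SIAM J. Optim.}, vol. 26, 2016.

\bibitem{wcx} F. Wang, W. Cao and Z. Xu, ``Convergence of multi-block Bregman ADMM
for nonconvex composite problems,'' arXiv:1505.03063, 2015.

\bibitem{wyz} Y. Wang, W. Yin and J. Zeng, ``Global convergence of ADMM in
nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol. 78, 2019.

\bibitem{bn} R. I. Bo\c{t} and D.-K. Nguyen, ``The proximal alternating direction
method of multipliers in the nonconvex setting: convergence analysis and
rates,'' \emph{Math. Oper. Res.}, vol. 45, 2020.

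\bibitem{tp} A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM
for nonconvex optimization: tight convergence results,'' \emph{SIAM J. Optim.},
vol. 30, 2020.

\bibitem{bs} R. F. Barber and E. Y. Sidky, ``Convergence for nonconvex ADMM, with
applications to CT imaging,'' arXiv:2006.07278, 2020.

\bibitem{lycm} H. Lin, J. Yang, S. Chen and S. Ma, ``Fixed-parameter ADMM for
nonconvex nonsmooth optimization,'' arXiv:2612.33172, 2026.

\bibitem{bbt} H. H. Bauschke, J. Bolte and M. Teboulle, ``A descent lemma beyond
Lipschitz gradient continuity: first-order methods revisited and
applications,'' \emph{Math. Oper. Res.}, vol. 42, 2017.

\bibitem{lfn} H. Lu, R. M. Freund and Y. Nesterov, ``Relatively smooth convex
optimization by first-order methods, and applications,'' \emph{SIAM J. Optim.},
vol. 28, 2018.

\bibitem{bstv} J. Bolte, S. Sabach, M. Teboulle and Y. Vaisbourd, ``First order
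methods beyond convexity and Lipschitz gradient continuity with applications to
quadratic inverse problems,'' \emph{SIAM J. Optim.}, vol. 28, 2018.

\bibitem{lztw} Q. Li, Z. Zhu, G. Tang and M. B. Wakin, ``Provable
Bregman-divergence based methods for nonconvex and non-Lipschitz problems,''
arXiv:1904.09712, 2019.

\bibitem{lzl} S. Li, Z. Zhu and Q. Li, ``Second-order KKT guarantees for Bregman
ADMM in nonconvex and non-Lipschitz optimization,'' arXiv:2606.28307, 2026.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}.
Springer, 1998.

\bibitem{bst} J. Bolte, S. Sabach and M. Teboulle, ``Proximal alternating
linearized minimization for nonconvex and nonsmooth problems,''
\emph{Math. Program.}, vol. 146, 2014.

\bibitem{bdl} J. Bolte, A. Daniilidis and A. Lewis, ``The {\L}ojasiewicz inequality
for nonsmooth subanalytic functions with applications to subgradient dynamical
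systems,'' \emph{SIAM J. Optim.}, vol. 17, 2007.

\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter, ``Convergence of descent
methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137,
2013.

\bibitem{roc} R. T. Rockafellar, ``Augmented Lagrangians and applications of the
proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.},
vol. 1, 1976.

\bibitem{zl} J. Zhang and Z.-Q. Luo, ``A proximal alternating direction method of
multiplier for linearly constrained nonconvex minimization,''
\emph{SIAM J. Optim.}, vol. 30, 2020.

\bibitem{lsjr} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, ``Gradient
descent only converges to minimizers,'' in \emph{Proc. COLT}, 2016.

\end{thebibliography}
\end{document}
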